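# Alternating Direction Method in Random Order Under Pair-Wise Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang, Li, Xie and Yang showed that the alternating direction method (ADM) converges under pair-wise constraints when its $m$ blocks are updated in a fixed order. We ask how far this order can be randomized. Suppose that $m\ge3$ and that a new order is drawn independently at every sweep, from any distribution other than a point mass. We construct a convex quadratic program with pair-wise equations and two inequalities on which the iterates grow exponentially with probability one, although every fixed order converges. The program depends on the distribution and the penalty parameter. In contrast, suppose that a uniformly random order is drawn once and kept. If a KKT point exists and the blocks have full column rank, the expected squared residual is $O(1/k)$ for quadratic objectives without inequalities. For general convex objectives it is $O(\sqrt{\log m}/k)$ once $k\ge128\,m\log m$. Both bounds are relative to the squared initial distance and have absolute constants, whereas a prescribed order can lose a factor of order $m$.

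**Keywords** Alternating direction method · Pair-wise constraints · Random permutation · Counterexample · Convergence rate

**Mathematics Subject Classification** 90C25 · 65K05 · 68W20

## 1 Introduction

The alternating direction method has been used since the 1970s for the convex model

$$\min\ \sum_{i=1}^m F_i(x_i)\qquad\text{s.t.}\quad \sum_{i=1}^m A_ix_i=b. \tag{1.1}$$

Write $Ax=\sum_iA_ix_i$ and fix a penalty $\rho>0$. One sweep minimizes the augmented Lagrangian

$$L(x,\lambda)=\sum_{i=1}^mF_i(x_i)+\langle\lambda,Ax-b\rangle+\frac\rho2\|Ax-b\|^2 \tag{1.2}$$

in each block in turn, and then updates $\lambda$. For two blocks the squared residual is $O(1/k)$ [8], and this order is optimal [5,7]. For three blocks the method can diverge [3,16], so one must modify it, as in [2], or restrict the problem. Yang, Li, Xie and Yang [17] obtained convergence of the unmodified method when each equation involves at most two blocks. Wei and Ozdaglar [15] had earlier treated consensus constraints of this kind.

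Another known remedy is to permute the blocks at random before every sweep. Sun, Luo and Ye [14] proved that the expected iterates then converge for nonsingular linear systems, and Chen, Li, Liu and Ye [4] extended this to quadratic objectives. Mihić, Zhu and Ye [10] showed that a different randomization, which reassembles the blocks, can diverge. For SOR methods, Oswald and Zhou [12] found that both repeated and one-time shuffling improve the worst-case estimates.

In this paper we show that these two kinds of shuffling have opposite effects under pair-wise constraints.

- For $m\ge3$, the theorem of [17] extends to no nontrivial distribution of independently drawn orders. It fails for uniform permutations, and it fails if a fixed order is changed with arbitrarily small probability. On every connected non-bipartite constraint graph we determine exactly which distributions guarantee convergence.
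- A single uniform shuffle gives the optimal $O(1/k)$ bound for quadratic objectives, with no dependence on $m$. For general convex objectives the same holds up to a factor $\sqrt{\log m}$, after an initial phase.

To our knowledge, neither result was known.

Section 2 states the theorems, first for three blocks and then for $m$ blocks. Section 3 specializes the counterexample to uniform permutations and gives lower bounds for the rate. The proofs of the theorems are collected in the Appendix.

## 2 Random Orders Under Pair-Wise Constraints

### 2.1 Notations

All norms are Euclidean, and $t_+=\max\{t,0\}$. Let $G$ be a graph on $\{1,\dots,m\}$. A *problem on $G$* is an instance of (1.1) whose constraints are

$$A_{ij}x_i+A_{ji}x_j=b_{ij},\qquad \{i,j\}\in E(G). \tag{2.1}$$

We always assume that each $F_i$ is closed, proper and convex, that each stacked matrix $A_i$ has full column rank, and that a KKT point $(x^*,\lambda^*)$ exists. Every subproblem then has a unique solution. We write $i\prec j$ if block $i$ is updated before block $j$.

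---

**Algorithm 1** ADM with orders $\prec_1,\prec_2,\dots$

**Require:** $(x^0,\lambda^0)$ and $\rho>0$.

**for** $k=1,2,\dots$ **do**

1. Visit the blocks in the order $\prec_k$. Let $x_i^k$ minimize $L(\cdot,\lambda^{k-1})$ in $x_i$, with the other blocks at their latest values.
2. Set $\lambda^k=\lambda^{k-1}+\rho(Ax^k-b)$.

**end for**

---

In *reshuffled ADM* the orders are independent with a common distribution $\pi$. In *once-shuffled ADM* they all equal one uniformly random order, drawn independently of the problem and the starting point.

For a fixed order we define

$$\mathcal R_k=\rho\|Ax^k-b\|^2+\rho\sum_{\{i,j\}\in E(G),\ i\prec j}\|A_{ji}(x_j^k-x_j^{k-1})\|^2, \tag{2.2}$$

$$D^2=\rho^{-1}\|\lambda^0-\lambda^*\|^2+\rho\sum_i\|A_i(x_i^0-x_i^*)\|^2. \tag{2.3}$$

For two blocks, $\mathcal R_k$ is the residual of [8]. It controls both feasibility and stationarity, because the optimality condition for block $i$ is

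$$-\sum_jA_{ij}^T\lambda_{ij}^k+\rho\sum_{j:\ i\prec j}A_{ij}^TA_{ji}(x_j^k-x_j^{k-1})\in\partial F_i(x_i^k). \tag{2.4}$$

Here $\lambda_{ij}=\lambda_{ji}$ is the multiplier of (2.1), and $j$ runs over the neighbours of $i$.

### 2.2 Three Separable Variables Case

Let $x_1,x_3\in\mathbb R$ and $x_2=(p,d)\in\mathbb R^2$. For positive $\varepsilon,w,K,\theta$ and $\sigma\in\{\pm1/20\}$, consider

$$\begin{cases}\min\ \dfrac{\rho w\theta^2}{2\varepsilon}\,d^2\quad\text{over } d\ge0,\ d\ge\varepsilon K\sigma p,\\[2mm] \text{s.t. }\ p-x_1=0,\\ \phantom{\text{s.t. }}\ \sqrt w\,(p+\theta d-x_3)=0,\\ \phantom{\text{s.t. }}\ \theta p+wK\theta^2d=0.\end{cases} \tag{2.5}$$

The two inequalities are part of $F_2$, and $F_1=F_3=0$. We regard the last equation as a second row of the constraint between blocks 1 and 2. Thus (2.5) is a problem on the path $1-2-3$, and the origin is a KKT point.

Let $\alpha$ be the indicator of $1\prec2$, and let $\beta$ be the indicator of $3\prec2$.

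**Theorem 2.1** *Let $\rho>0$. Suppose that under $\pi$*

$$(\alpha,\beta)\ \text{is not almost surely constant},\qquad \mathbb P(\alpha\ne\beta)>0. \tag{2.6}$$

*Then the parameters in (2.5) can be chosen so that reshuffled ADM, started at $x^0=0$, $\lambda^0=(0,0,\rho)$, satisfies almost surely*

$$\liminf_{k\to\infty}\frac1k\log\|(x^k,\lambda^k)\|>0\qquad\text{and}\qquad\sup_k\|x^k\|=\infty .$$

*On the same problem, every fixed order converges to a KKT point from every starting point.*

The proof is in Sect. 4.1, and its idea is as follows. Take $\rho=1$ and let $\nu$ be the third multiplier. For small $\theta$, the pair $(p,\nu)$ moves on average like the oscillator $M\dot p=-\nu$, $\dot\nu=p$. For a fixed order, $M=1+w$ at all times. Under reshuffling, $M$ depends on whether an inequality is active, and we place the inequalities so that every revolution gains energy. Instability caused by switching is familiar in control theory [1], and the averaging principle is classical [9].

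### 2.3 General $m$-Variable Case

An order directs every edge of $G$ from its earlier end to its later end, and a sweep depends only on this orientation. We call $\pi$ *fixed on $G$* if all orders in its support give the same orientation. We call $\pi$ *two-block on $G$* if $G$ is bipartite and each order in its support directs all edges from one side to the other. In the latter case every sweep is a sweep of two-block ADM.

**Theorem 2.2** *Let $G$ be connected, $m\ge3$ and $\rho>0$.*

*(i) If $\pi$ is fixed on $G$, reshuffled ADM converges to a KKT point for every problem on $G$ and every starting point.*

*(ii) If $\pi$ is neither fixed nor two-block on $G$, there are a convex quadratic program on $G$, with two inequalities, and a starting point for which reshuffled ADM grows exponentially almost surely.*

*In particular, for non-bipartite $G$, convergence is guaranteed if and only if $\pi$ is fixed on $G$. For the complete graph, which is the setting of [17], this means that $\pi$ is a point mass.*

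We make no claim about two-block distributions that are not fixed. The next theorem concerns an order that is drawn only once.

**Theorem 2.3** *There is an absolute constant $C$ such that, for every problem of the form (2.1) with $m\ge2$, every starting point and every $k\ge1$, once-shuffled ADM satisfies*

$$\mathbb E\,\mathcal R_k\le\frac{CD^2}{k}\Big(\sqrt{\log m}+m\,e^{-k/(128m)}\Big). \tag{2.7}$$

*If every $F_i$ is a convex quadratic function, possibly restricted to an affine subspace, then*

$$\mathbb E\,\mathcal R_k\le\frac{CD^2}{k}. \tag{2.8}$$

Section 3.2 shows that (2.8) is optimal up to the constant. We do not know whether the factor in parentheses in (2.7) can be removed. Theorems 2.2 and 2.3 are proved in Sects. 4.3 and 4.4.

## 3 Application to Two Kinds of Problems

### 3.1 Model with Two Auxiliary Variables

The $\ell_1$-analysis model and the source localization model in [17] each attach two auxiliary blocks to one central block. Problem (2.5) has the same constraint graph, with a different objective. So this graph alone does not make reshuffling safe.

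For uniform $\pi$ we have $\mathbb E\alpha=\mathbb E\beta=1/2$ and $\operatorname{Cov}(\alpha,\beta)=1/12$. The coefficient $M_\eta$ defined in (4.2) below is then

$$M_\eta=1+w+\frac{27(1+w)+3\gamma(3+2w+3w^2)}{81+27\gamma(1+w)+8w\gamma^2},\qquad\gamma=\frac1{1+w+\eta}.$$

This expression is strictly decreasing in $\gamma$, so $M_\varepsilon>M_0>0$. Hence the proof applies with $\varepsilon=w=1/100$ and $\sigma=1/20$. For every large $K$ and all sufficiently small $\theta$, uniformly reshuffled ADM diverges on (2.5). The proof does not give numerical values for $K$ and $\theta$.

Condition (2.6) also holds if we use $(1,2,3)$ with probability $1-\delta$ and $(1,3,2)$ with probability $\delta$, for any $0<\delta<1$.

### 3.2 Ring Problem

The following example, modelled on the rotation in [7], shows what the single shuffle gains. Let $\rho=1$, $k\ge m\ge2$ and $r=1-1/(2k)$, so that $r^k\ge1/2$. On the circle $|\zeta|^2=r$, the quantity $|2\zeta-1|$ takes every value in $[1,2]$. We can therefore choose $\zeta$ on this circle so that $\omega=\zeta^{m-2}(2\zeta-1)$ has modulus one.

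Take $x_i\in\mathbb C\cong\mathbb R^2$, $F_i=0$, and the constraints

$$x_{i+1}-x_i=0\quad(1\le i<m),\qquad \omega x_1-x_m=0. \tag{3.1}$$

For the order $1,\dots,m$, the sequence

$$x_i^n=\zeta^{n+i},\qquad\lambda_i^n=x_{i+1}^n\quad(i<m),\qquad\lambda_m^n=x_m^n$$

is generated by Algorithm 1. Indeed, $x_i^n=x_{i+1}^{n-1}$ and $2x_m^n=\omega x_1^n+x_m^{n-1}$. These identities give the multiplier updates. They also show that the two constraints containing $x_i$ contribute $x_i^n$ and $-x_i^n$ to the gradient of its subproblem.

All entries of $x^0$ and $\lambda^0$ have squared modulus in $[1/2,1]$. With the origin as KKT point, this gives $D^2\le5\|\lambda^0\|^2$. Also,

$$2|\zeta-1|^2=|2\zeta-1|^2+1-2r=r^{2-m}+1-2r\ge\frac m{2k}.$$

Therefore

$$\mathcal R_k\ge\|\lambda^k-\lambda^{k-1}\|^2=|\zeta-1|^2r^{k-1}\|\lambda^0\|^2\ge\frac{mD^2}{40k}. \tag{3.2}$$

After relabelling the blocks, (3.2) applies to any prescribed order. On the same problem, one shuffle gives (2.8).

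Now take the ring with two blocks, and place it on any two of the $m$ blocks. A uniform order visits them in the required order with probability $1/2$. Hence $\mathbb E\,\mathcal R_k\ge D^2/(40k)$, which matches (2.8).

## 4 Appendix

Dividing the objective and the multipliers by $\rho$, we may assume $\rho=1$ throughout.

### 4.1 Proof of Theorem 2.1

Convergence for a fixed order is the theorem of [17]. A proof is included in Lemma 1(iii). We prove divergence in five steps.

**Step 1: choice of $\varepsilon$, $w$ and $\sigma$.** Put

$$a_1=\mathbb E\alpha,\quad a_2=\mathbb E\beta,\quad c_1=a_1(1-a_1),\quad c_2=a_2(1-a_2),\quad c=\operatorname{Cov}(\alpha,\beta).$$

For $\eta\ge0$, let $\gamma=1/(1+w+\eta)$ and let $(U,V)$ solve

$$\begin{aligned}(1-c_1+w\gamma c_1)U-w\gamma c\,V&=a_1,\\ -\gamma c\,U+(1-c_2+\gamma c_2)V&=a_2.\end{aligned} \tag{4.1}$$

The diagonal entries are at least $3/4$ and the other entries have modulus at most $1/4$, so the solution is unique. Define

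$$M_\eta=1+w+(1-a_1)U+w(1-a_2)V. \tag{4.2}$$

Expanding at $w=0$ gives $M_\eta=\frac1{1-c_1}+wN\big(\frac1{1+\eta}\big)+O(w^2)$, where

$$N(\gamma)=1-\frac{\gamma c_1^2}{(1-c_1)^2}+\frac{\Big(a_2+\frac{\gamma ca_1}{1-c_1}\Big)\Big(1-a_2+\frac{\gamma c(1-a_1)}{1-c_1}\Big)}{1-c_2+\gamma c_2}.$$

We claim that the rational function $N$ is not constant. If $c^2<c_1c_2$, then

$$\lim_{\gamma\to\infty}\frac{N(\gamma)}\gamma=\frac{c_1(c^2-c_1c_2)}{c_2(1-c_1)^2}<0 .$$

If $c^2=c_1c_2$, then $c\le0$, since $c>0$ would force $\alpha=\beta$ almost surely. By (2.6) we also have $c_1+c_2>0$. Thus

$$N'(0)=-\frac{c_1^2}{(1-c_1)^2}-\frac{c_2^2}{(1-c_2)^2}+c\,\frac{a_1(1-a_2)+a_2(1-a_1)}{(1-c_1)(1-c_2)}<0 .$$

This proves the claim.

Choose $\varepsilon\in(0,1/100]$ with $N(1/(1+\varepsilon))\ne N(1)$. Then choose $w\in(0,1/100]$ so small that $M_0$ and $M_\varepsilon$ are positive and different. Give $\sigma$ the sign of $M_\varepsilon-M_0$.

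We will next choose $K$, then an integer $n$, and finally $\theta$. The symbol $o(1)$ refers to $\theta\to0$ with all other parameters fixed. It is uniform over all sweeps and all sequences of orders.

**Step 2: the recursion.** In this proof subscripts denote sweeps. Write the multipliers as $(\mu,\sqrt w\,\tilde\mu,\nu)$, and put

$$X_k=(p_k,\nu_k),\qquad P_k=\frac{p_k-p_{k-1}}\theta,\qquad Q_k=P_k+d_k-d_{k-1}.$$

Let $\hat x_1,\hat x_3$ be the values seen by block 2 in sweep $k$. Define

$$\theta f_k=\mu_{k-1}+p_k-\hat x_1,\qquad\theta g_k=\tilde\mu_{k-1}+p_k+\theta d_k-\hat x_3,$$

and set $f_k=g_k=\mu_k=\tilde\mu_k=0$ for $k\le0$.

If $\alpha_k=1$, then $\hat x_1=p_{k-1}+\mu_{k-1}$. Hence $f_k=P_k$ and $\mu_k=\theta f_k$. If $\alpha_k=0$, then $p_{k-1}-\hat x_1=\mu_{k-1}-\mu_{k-2}$. Hence $\theta f_k=\theta P_k+2\mu_{k-1}-\mu_{k-2}$, and the later update of $x_1$ gives $\mu_k=0$. In both cases $\mu_k=\theta\alpha_kf_k$. The same calculation applies to $x_3$, so

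$$\begin{aligned}f_k&=P_k+(1-\alpha_k)U_k,&\quad U_k&=2\alpha_{k-1}f_{k-1}-\alpha_{k-2}f_{k-2},\\ g_k&=Q_k+(1-\beta_k)V_k,&\quad V_k&=2\beta_{k-1}g_{k-1}-\beta_{k-2}g_{k-2}.\end{aligned} \tag{4.3}$$

Let $\ell_1,\ell_2\ge0$ be the multipliers of the two inequalities in the subproblem of block 2. Stationarity gives

$$w\theta^2(d_k/\varepsilon+g_k+K\nu_k)=\ell_1+\ell_2,\qquad\theta(f_k+wg_k+\nu_k)=-\varepsilon K\sigma\ell_2 .$$

Together with complementarity, these equations imply

$$d_k=\varepsilon\max\{-K\nu_k-g_k,\ K(\sigma p_k)_+\}, \tag{4.4}$$

$$|f_k+wg_k+\nu_k|\le K\theta\,(2K|X_k|+|g_k|). \tag{4.5}$$

Equation (4.4) also holds for $k=0$. Finally,

$$\nu_k-\nu_{k-1}=\theta p_k+wK\theta^2d_k. \tag{4.6}$$

**Step 3: bounds for every sequence of orders.** We claim that for small $\theta$ and all $k\ge0$, we have $X_k\ne0$ and

$$\begin{gathered}|f_k|\le2|X_k|,\qquad|\beta_kg_k|\le10|X_k|,\qquad|g_k|\le40|X_k|,\\ |P_k|\le8|X_{k-1}|,\qquad|X_k-X_{k-1}|\le10\theta|X_{k-1}|.\end{gathered} \tag{4.7}$$

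With $X_{-1}=X_0=(0,1)$, the claim holds for $k=0$. Assume it up to $k-1$. All relations are positively homogeneous, so we may normalize $|X_{k-1}|=1$. Then $|U_k|\le6+o(1)$ and $|V_k|\le30+o(1)$.

Put $\xi=|X_k-X_{k-1}|$. Equations (4.3)–(4.6) give $\xi\le O(\theta)(1+\xi+|g_k|)$, and hence $\xi\le O(\theta)(1+|g_k|)$. By (4.4), $|d_k-d_{k-1}|\le\varepsilon(K\xi+|g_k|+40)$. Up to errors $o(1)(1+|g_k|)$, we therefore have

$$|f_k|\le1+0.01|g_k|,\qquad|P_k|\le7+0.01|g_k|,$$

$$|Q_k|\le7.4+0.02|g_k|,\qquad|g_k|\le37.4+0.02|g_k|.$$

For small $\theta$ it follows that $|g_k|<39$, $|f_k|<1.4$, $|P_k|<7.4$, $|Q_k|<8.2$ and $\xi<9\theta$. Since $\beta_kg_k=\beta_kQ_k$ and $|X_k|=1+o(1)$, this proves (4.7).

**Step 4: the average velocity.** Condition on the first $k_0$ sweeps, and normalize $X_{k_0}=(\cos\phi,\sin\phi)$. Let a bar denote the conditional expectation of the average over $k_0<k\le k_0+n$. Define

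$$\chi(\phi)=-\sin\phi-(\sigma\cos\phi)_+,\qquad\mathcal B=\{\phi:|\chi(\phi)|\le41/K\}.$$

Let $\eta(\phi)=\varepsilon$ where $\chi>0$, and $\eta(\phi)=0$ elsewhere. We show that

$$\overline P=-\frac{\sin\phi}{M_{\eta(\phi)}}+O(1/n)+o(1)\qquad(\phi\notin\mathcal B), \tag{4.8}$$

where the constant in $O(1/n)$ is independent of $n$ and $\theta$.

By (4.7), $X_k=X_{k_0}+o(1)$ and $|g_k|\le40+o(1)$ for $k_0\le k\le k_0+n$. Since $\phi\notin\mathcal B$, the same entry attains the maximum in (4.4) throughout this interval. With $\eta=\eta(\phi)$, we get

$$d_k-d_{k-1}=-\eta(g_k-g_{k-1})+o(1),\qquad f_k+wg_k=-\sin\phi+o(1). \tag{4.9}$$

Substitution into (4.3) gives, with $\gamma=1/(1+w+\eta)$,

$$g_k=\gamma(\alpha_kU_k-\beta_kV_k)+\gamma(-\sin\phi+\eta g_{k-1}+V_k-U_k)+o(1).$$

The variables $U_k,V_k,g_{k-1}$ are independent of $(\alpha_k,\beta_k)$. Write $\approx$ for equality up to $O(1/n)+o(1)$. Then

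$$\overline{\beta g}\approx a_2\overline g+\gamma(c\,\overline U-c_2\overline V),\qquad\overline{\alpha f}\approx a_1\overline f-w\gamma(c_1\overline U-c\,\overline V).$$

Shifting a bounded sequence changes its average by $O(1/n)$. Hence $\overline U\approx\overline{\alpha f}$ and $\overline V\approx\overline{\beta g}$, and (4.9) gives $\overline Q\approx\overline P$. By (4.3),

$$\overline f=\overline P+(1-a_1)\overline U,\qquad\overline g\approx\overline P+(1-a_2)\overline V.$$

Combining these relations shows that $(\overline U,\overline V)$ solves (4.1) with right-hand side $\overline P\,(a_1,a_2)$, up to the same errors. Therefore $-\sin\phi\approx\overline f+w\overline g\approx M_\eta\overline P$, which is (4.8).

**Step 5: growth.** With $M=M_{\eta(\phi)}$, put

$$H(\phi)=\frac{(M-1)\sin\phi\cos\phi}{M\cos^2\phi+\sin^2\phi}.$$

Where $M$ is constant, $H$ is the derivative of $-\frac12\log(M\cos^2\phi+\sin^2\phi)$. Let $\phi_0=\arctan(1/20)$. The set $\{\chi>0\}$ is $(\pi,2\pi-\phi_0)$ if $\sigma>0$, and $(\pi+\phi_0,2\pi)$ if $\sigma<0$. Here and in the rest of this step, $\pi$ is the number. By the choice of $\sigma$,

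$$\Gamma:=\int_0^{2\pi}H\,d\phi=\frac{\operatorname{sign}\sigma}2\,\log\frac{M_\varepsilon(400M_0+1)}{M_0(400M_\varepsilon+1)}>0 .$$

As $K\to\infty$, the set $\mathcal B$ shrinks to the two zeros of $\chi$, at which $|\tan\phi|\le1/20$. Let $\psi_0=60$ on $\mathcal B$ and $\psi_0=\Gamma/(4\pi)-H$ elsewhere. The integral of $\psi_0$ tends to $-\Gamma/2$. Fix $K$ so large that this integral is negative and $|\tan\phi|\le1/10$ on $\mathcal B$.

Since $\psi_0$ is piecewise continuous, it has a continuous periodic majorant with integral zero. Let $\psi$ be a primitive of that majorant, and set

$$\Phi(X)=\log|X|+\psi(\arg X).$$

By (4.6), (4.7) and a first-order expansion, the conditional mean of $\big(\Phi(X_{k_0+n})-\Phi(X_{k_0})\big)/(n\theta)$ is

$$(\overline P+\sin\phi)\cos\phi+\psi'(\phi)\,(\cos^2\phi-\overline P\sin\phi)+o(1). \tag{4.10}$$

If $\phi\in\mathcal B$, we use $|\overline P|\le8+o(1)$. For small $\theta$, (4.10) is then at least $-9+60\cdot0.18>1$. If $\phi\notin\mathcal B$, then by (4.8) it equals

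$$\Big(\cos^2\phi+\frac{\sin^2\phi}M\Big)\big(H(\phi)+\psi'(\phi)\big)+O(1/n)+o(1),$$

and $H+\psi'\ge\Gamma/(4\pi)$ there. Choose $n$ large and then $\theta$ small. In both cases (4.10) is at least a constant $\delta>0$ that is independent of $\theta$.

The increments of $\Phi(X_{jn})$, $j=0,1,\dots$, are bounded by (4.7), and their conditional means are at least $\delta n\theta$. The strong law for martingales with bounded differences, together with (4.7), gives

$$\liminf_{k\to\infty}\frac1k\log|X_k|\ge\delta\theta\qquad\text{almost surely}.$$

If $p_k$ were bounded, (4.4), (4.6) and (4.7) would limit this growth rate to $O(\theta^2)$. For small $\theta$ that is a contradiction, so $x^k$ is unbounded as well. □

### 4.2 Lemma 1

We use Minty's sum and difference variables [11], as is done for the primal-dual method of multipliers in [13].

Fix an order. Every edge gives two arcs, $(i,j)$ and $(j,i)$. The arc $(i,j)$ is an *ascent* if $i\prec j$, and a *descent* otherwise. Write $\Delta a^k=a^k-a^{k-1}$, and put

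$$u_{ij}^k=A_{ij}(x_i^k-x_i^*),\qquad\mu_{ij}^k=\lambda_{ij}^k-\lambda_{ij}^*.$$

For $i\prec j$, define

$$s_{ij}^k=\mu_{ij}^k-u_{ji}^k,\qquad s_{ji}^k=\mu_{ij}^k+u_{ji}^k .$$

Let $y^k=\Delta s^k$, and split $y^k=h^k+v^k$ into its parts on ascents and on descents. Then

$$\|y^k\|^2=2\mathcal R_k,\qquad\|s^0\|^2\le2D^2.$$

We call the pair of sequences $Z=(s,h)$ a *run*. Its *delay* $Z^-$ has terms $(s^{k-1},h^{k-1})$.

For any pair $Z=(s,h)$ of arc-indexed sequences, define the quadratic form

$$S_i^k(Z)=\sum_j\|s_{ji}^{k-1}+h_{ji}^k\|^2-\sum_j\|s_{ij}^k+h_{ij}^k\|^2 .$$

For any weights $\kappa_i$, expanding the squares gives

$$\begin{aligned}\sum_i\kappa_iS_i^k(Z)=\sum_{(i,j)}\Big[&(\kappa_j-\kappa_i)\|s_{ij}^{k-1}+h_{ij}^k\|^2\\ &+\kappa_i\big(\|s_{ij}^{k-1}\|^2-\|s_{ij}^k\|^2-2\langle h_{ij}^k,\Delta s_{ij}^k\rangle\big)\Big].\end{aligned} \tag{4.11}$$

**Lemma 1** *(i) Let each of $Z,Z'$ be zero, a run or a delayed run for the same problem, possibly with different orders. Then $S_i^k(Z-Z')\ge0$ whenever it is defined. In the quadratic case of Theorem 2.3, $S_i^k$ is nonnegative on all linear combinations of runs and delayed runs.*

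*(ii) Let the order be that of distinct numbers $t_1,\dots,t_m\in[0,1]$. Then $\|s^k\|$ and $\|y^k\|$ are nonincreasing, and*

$$\sum_{k\ge1}\|h^k\|^2\le D^2,\qquad\sum_{k\ge1}\sum_{(i,j)}\Big(t_i-t_j+\frac1m\Big)\|v_{ij}^k\|^2\le18D^2. \tag{4.12}$$

*(iii) For every fixed order, $(x^k,\lambda^k)$ converges to a KKT point.*

*Proof* (i) Put $q_{ij}^k=\mu_{ij}^k-\Delta u_{ji}^k$ if $i\prec j$, and $q_{ij}^k=\mu_{ij}^k$ otherwise. Since $\Delta\mu_{ij}^k=u_{ij}^k+u_{ji}^k$, in both cases

$$s_{ij}^k+h_{ij}^k=q_{ij}^k+u_{ij}^k,\qquad s_{ji}^{k-1}+h_{ji}^k=q_{ij}^k-u_{ij}^k .$$

By (2.4), $-\sum_jA_{ij}^T(\lambda_{ij}^*+q_{ij}^k)\in\partial F_i(x_i^k)$. The KKT point gives the same inclusion with $q=u=0$. Monotonicity of $\partial F_i$ yields

$$S_i^k(Z-Z')=-4\sum_j\langle q_{ij}-q_{ij}',\,u_{ij}-u_{ij}'\rangle\ge0 .$$

In the quadratic case the graph of $\partial F_i$ is affine. Its translate by the KKT pair is a monotone linear subspace, which gives the second assertion.

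(ii) Apply (4.11) with $\kappa\equiv1$ to $Z$ and to $Z-Z^-=(y,\Delta h)$. We obtain

$$\|s^k\|^2+2\|h^k\|^2\le\|s^{k-1}\|^2,\qquad\|y^{k+1}\|\le\|y^k\|.$$

These give the first bound in (4.12), and also $\|y^1\|^2\le8D^2$.

Now apply (4.11) to $Z-Z^-$ with $\kappa_i=t_i+\operatorname{rank}(t_i)/m\in[0,2]$. On an ascent, the first term in brackets is at most $2\|h_{ij}^k\|^2$. On a descent, it is at most $-(t_i-t_j+1/m)\|v_{ij}^{k-1}\|^2$. The inner products are nonnegative. Summing over $k\ge2$ bounds the second sum in (4.12) by $2\|y^1\|^2+2D^2\le18D^2$.

(iii) By (4.12), $\sum_k\|y^k\|^2\le19mD^2$, so $\mathcal R_k\to0$. Since $s^k$ is bounded, so are $\mu^k$ and $u^k$, and the rank assumption bounds $x^k$. By (2.4), every cluster point is a KKT point. Take one of them as $(x^*,\lambda^*)$. Then the nonincreasing sequence $\|s^k\|$ tends to zero. Together with $\mathcal R_k\to0$, this proves convergence. □

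### 4.3 Proof of Theorem 2.2

Part (i) follows from Lemma 1(iii).

For (ii), we first show that some path $i-j-l$ in $G$ satisfies (2.6). Suppose that none does. Consider two edges that meet at a vertex $j$. Either both have deterministic directions, or almost surely they both enter $j$ or both leave $j$.

Since $\pi$ is not fixed on $G$, some edge has a random direction. Every edge adjacent to it then has a random direction too, and by connectedness so does every edge. Hence almost surely every vertex is a source or a sink. The sources and sinks form a bipartition of $G$, which is unique because $G$ is connected. So $\pi$ is two-block on $G$, a contradiction.

Place problem (2.5) on a path that satisfies (2.6). Give every block an additional scalar variable with zero cost, and require these variables to agree along every edge of $G$. Start them and their multipliers at zero. All blocks now have full column rank. The new variables are decoupled from (2.5) and remain zero, so Theorem 2.1 applies. □

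### 4.4 Proof of Theorem 2.3

Generate the order from independent uniform numbers $t_1,\dots,t_m\in[0,1]$. Following the resampling idea of Efron and Stein [6], we compare the run $Z$ with the run $Z'$ in which one number $t_l$ is replaced by an independent copy $t_l'$. Both runs start from $(x^0,\lambda^0)$, and primed quantities depend on $l$.

Call an arc *flipped* if it is an ascent in exactly one of the two orders. Every flipped arc touches $l$. Let $\mathbb E_l$ denote integration over $t_l$ alone, and let $C$ denote absolute constants. Put

$$e_k=\mathbb E\|y^k\|^2,\qquad T_n=\sum_{k\ge n}e_k,\qquad W=\sum_{k\ge1}\sum_{(i,j)}\sum_{l\in\{i,j\}}\mathbb E\|\mathbb E_lv_{ij}^k\|^2 .$$

By (4.12), $T_1\le19mD^2$.

**Step 1: cross terms.** For $l\in\{i,j\}$, the Cauchy–Schwarz inequality gives

$$\|\mathbb E_lv_{ij}^k\|^2\le\int_0^1\frac{dt}{t+1/m}\cdot\mathbb E_l\Big[\Big(t_i-t_j+\frac1m\Big)\|v_{ij}^k\|^2\Big].$$

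Using (4.12) for the first bound below and Jensen's inequality for the second, we get

$$W\le36D^2\log(m+1),\qquad W\le2T_1. \tag{4.13}$$

A *cross term* is a sum, over a deterministic range of $k$, of

$$\langle h^{k-a},v'^{\,k-a'}\rangle+\langle v^{k-a},h'^{\,k-a'}\rangle,$$

where $a,a'\in\{0,1\}$ are fixed. Only flipped arcs contribute to it. Given all the numbers other than $t_l$ and $t_l'$, the two runs are independent copies. So on each arc $\mathbb E\langle h,v'\rangle=\mathbb E\langle\mathbb E_lh,\mathbb E_lv\rangle$. By Cauchy–Schwarz and (4.12), every cross term $\Xi_l$ satisfies

$$\sum_l|\mathbb E\,\Xi_l|\le2\sqrt{2D^2W}. \tag{4.14}$$

We will also use the following identity, which holds on each arc and for any two times:

$$\langle h-h',y-y'\rangle=\|h-h'\|^2-\langle h,v'\rangle-\langle v,h'\rangle. \tag{4.15}$$

It holds for the time differences of these sequences as well. Set $B=D^2+D\sqrt W$.

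**Step 2: the total effect of resampling.** The vector $s^0-s'^0$ vanishes except on flipped arcs, where it equals $\pm(u_{ij}^0+u_{ji}^0)$. Each edge has two arcs and two ends, so $\sum_l\|s^0-s'^0\|^2\le8D^2$.

Apply (4.11) with $\kappa\equiv1$ to $Z-Z'$, and sum over $k\le n$. Lemma 1(i), (4.14) and (4.15) give, for every $n\ge0$,

$$\sum_l\mathbb E\Big[\|s^n-s'^n\|^2+2\sum_{k\le n}\|h^k-h'^k\|^2\Big]\le CB. \tag{4.16}$$

In particular, $z^n=y^n-y'^n$ satisfies $\sum_l\mathbb E\|z^n\|^2\le CB$ for $n\ge1$.

**Step 3: the effect at the resampled block.** Let $\mathcal D_l$ be the set of arcs that touch $l$ and are descents in both orders. We prove that for $n\ge1$,

$$I_n:=\sum_l\mathbb E\sum_{k\ge n}\sum_{(i,j)\in\mathcal D_l}\|z_{ij}^k\|^2\le CB+8me_n, \tag{4.17}$$

and that the last term can be omitted in the quadratic case.

Let $\kappa_i=0$ if $i$ precedes $l$ in both orders, and $\kappa_i=1$ if $i$ follows $l$ in both. Let $\kappa_i=1/2$ otherwise, including for $i=l$. These weights are nondecreasing along both orders. Apply (4.11) to

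$$\widetilde Z=Z-Z^--Z'+Z'^-=(z,\ \Delta h-\Delta h').$$

The first term in the brackets of (4.11) is bounded as follows.

- On a common ascent it is at most $\|h_{ij}^k-h_{ij}'^k\|^2$.
- On a common descent it is nonpositive, and on $\mathcal D_l$ it equals $-\frac12\|z_{ij}^{k-1}\|^2$.
- On a flipped arc it vanishes, because both ends have weight $1/2$.

By (4.15), the inner products contribute at most $\langle\Delta h^k,\Delta v'^k\rangle+\langle\Delta v^k,\Delta h'^k\rangle$. After summing over $n<k\le n'$, this is a signed sum of four cross terms. Using (4.14) and (4.16), we obtain

$$\frac12\sum_l\mathbb E\sum_{k=n}^{n'-1}\sum_{(i,j)\in\mathcal D_l}\|z_{ij}^k\|^2\le CB-\sum_l\mathbb E\sum_{k=n+1}^{n'}\sum_i\kappa_iS_i^k(\widetilde Z). \tag{4.18}$$

In the quadratic case $S_i^k(\widetilde Z)\ge0$ by Lemma 1(i), and letting $n'\to\infty$ finishes this step.

In general, every quadratic form $S$ satisfies

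$$\begin{aligned}S(\widetilde Z)={}&S(Z-Z^-)+S(Z'-Z'^-)+S(Z-Z')+S(Z^--Z'^-)\\ &-S(Z-Z'^-)-S(Z^--Z').\end{aligned}$$

For $S=S_i^k$, all six values of $S$ on the right are nonnegative. Since $0\le\kappa_i\le1$,

$$-\kappa_iS_i^k(\widetilde Z)\le S_i^k(Z-Z'^-)+S_i^k(Z^--Z').$$

By (4.11) with $\kappa\equiv1$ and (4.15), there is a cross term $\Xi_l$ such that

$$\begin{aligned}\sum_{k=n+1}^{n'}\sum_iS_i^k(Z-Z'^-)&\le\|s^n-s'^{\,n-1}\|^2+2\Xi_l\\ &\le2\|s^n-s'^n\|^2+2\|y'^n\|^2+2\Xi_l .\end{aligned}$$

Taking expectations and summing over $l$ gives at most $CB+2me_n$. The same bound holds for $Z^--Z'$. Insert both bounds in (4.18) and let $n'\to\infty$. This proves (4.17).

**Step 4: comparison with long descents.** Estimate (4.12) is weak on descents with $t_i$ close to $t_j$. We use (4.17) to compare these with descents whose ends are far apart.

Fix an arc $(i,j)$, and first take $l=j$. On the event $\{t_i>t_j,\ t_i\ge1/2,\ t_j'\le1/4\}$, the arc lies in $\mathcal D_j$ and

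$$\|v_{ij}^k\|^2\le2\|z_{ij}^k\|^2+8(t_i-t_j')\|v_{ij}'^k\|^2 .$$

Since $t_j'$ is independent of the unprimed run,

$$\tfrac14\,\mathbb E\big[\|v_{ij}^k\|^2;\ t_i\ge\tfrac12\big]\le2\,\mathbb E\big[\|z_{ij}^k\|^2;\ (i,j)\in\mathcal D_j\big]+8\,\mathbb E\big[(t_i-t_j)\|v_{ij}^k\|^2\big].$$

For the case $t_i<1/2$, take $l=i$ and the event $\{t_j<t_i<1/2,\ t_i'\ge3/4\}$. This gives the corresponding estimate with $\mathcal D_i$. Add the two estimates, and sum over all arcs and all $k\ge n$. By (4.12),

$$\mathbb E\sum_{k\ge n}\|v^k\|^2\le8I_n+64\cdot18D^2 .$$

Adding the ascents and using (4.17), we arrive at

$$T_n\le C\big(D^2+D\sqrt W\big)+64\,m\,e_n, \tag{4.19}$$

where the last term is absent in the quadratic case.

**Step 5: conclusion.** In the quadratic case, (4.13) and (4.19) give $T_1\le C(D^2+D\sqrt{2T_1})$. Since $T_1$ is finite, $T_1\le CD^2$. The sequence $e_k=2\,\mathbb E\,\mathcal R_k$ is nonincreasing, so $ke_k\le T_1$. This proves (2.8).

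In the general case, (4.13) and (4.19) give

$$T_n\le B_0+64m(T_n-T_{n+1}),\qquad B_0=CD^2\sqrt{\log m}.$$

Thus $T_{n+1}-B_0\le\big(1-\frac1{64m}\big)(T_n-B_0)$, and so

$$T_n\le B_0+19mD^2e^{-(n-1)/(64m)} .$$

Take $n=\lfloor k/2\rfloor+1$. Monotonicity gives $e_k\le2T_n/k$, which proves (2.7). □
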